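# Risk Equivalents for Ridge-Augmented Balancing with Covariate-Adaptive Base Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights are computed from the same control covariates that enter a subsequent ridge adjustment. The deterministic equivalent of Yang, Lei, Chen and Du (2026) for the risk of the adjusted estimator, however, requires base weights that are independent of those covariates. We remove this requirement and weaken their sub-Gaussian condition to uniformly integrable fourth moments. Their formula remains valid under arbitrary data dependence below a sharp $\ell_1$ threshold. In particular, it holds simultaneously for all nonnegative weights if and only if the source-target mean shift diverges. For bounded shifts, we derive the corrected risk path of penalised convex balancing, including entropy balancing, empirical likelihood, and nonnegative or capped stable weights. Each rule acts as ridge balancing with an effective penalty, together with design-independent noise and a non-Gaussian linear correction. With Gaussian controls, every rule in this class other than unconstrained quadratic balancing is strictly dominated by ridge base weights along the whole augmentation path.

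## 1 Introduction

To estimate the average treatment effect on the treated, outcomes observed among controls must be carried over to the covariate distribution of the treated. A common approach has two stages. The controls are first reweighted to resemble the treated (Hainmueller, 2012; Zubizarreta, 2015). An outcome regression then adjusts for the imbalance that remains (Athey et al., 2018; Ben-Michael et al., 2021).

Yang et al. (2026) analyse this estimator with ridge adjustment when the dimension $p$ is proportional to the number $n$ of controls. Their main risk theorem (their Section 3.2) gives a deterministic equivalent for the entire regularisation path. The risk has order $n^{-\eta}$, where $\eta\in[0,1]$ decreases as extrapolation becomes more severe. The theorem assumes that the base weights are independent of the realised covariates. This excludes fitted balancing weights, and even weights given by the true density ratio. Among adaptive weights, Yang et al. establish a limiting risk path only for ridge weights.

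Removing the assumption poses two difficulties. *First*, isotropic laws for random matrices concern fixed directions, and they fail for some directions chosen from the data. One must find how much adaptivity they tolerate. *Second*, beyond that range the risk depends on how the solution of a nonlinear, often nonsmooth, optimisation problem aligns with the eigenvectors of its own design. We address both difficulties.

### 1.1 Contribution

(a) **Arbitrary adaptivity under weak overlap.** Theorem 1 bounds the error of the design-independent formula simultaneously over all normalised weights. It contains the risk theorem of Yang et al., under weaker moment conditions and without their coupled scaling. For every $\eta<1$, it covers nonnegative weights however they were computed. Corollary 1 shows that its range is sharp.

(b) **Convex balancing in the boundary regime.** At $\eta=1$ the design-independent formula can be wrong at leading order. Theorem 2 gives the correct equivalent for penalised convex balancing. It allows nonsmooth dispersions, uncapped entropy, non-Gaussian covariates, sparse shifts, reuse of the target sample, and data-driven balancing penalties.

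(c) **Comparison of base weights.** Corollary 2 quantifies the cost of nonlinear balancing under Gaussian controls. A suitable ridge base has smaller integrated squared bias and smaller variance at every augmentation penalty.

### 1.2 Related work

The closest result is that of Yang et al. (2026), whose estimator and risk criterion we adopt. Bruns-Smith et al. (2025) derive algebraic equivalences between augmented linear balancing and regression. In proportional dimension, Jiang et al. (2022) study cross-fitted augmented inverse-probability weighting. Celentano and Wainwright (2023) characterise outcome and propensity fits computed on a common Gaussian design.

Anisotropic laws control resolvents along deterministic vectors (Knowles and Yin, 2017; Fan et al., 2026; Ma and Misiakiewicz, 2026). Weighted sums of the observations have been treated with deterministic weights (El Karoui and Kösters, 2011), and with weights attached to single observations or small blocks (Patil and Du, 2023; Young et al., 2027). Our Proposition 2 is of this known type. Theorems 1 and 2 concern weights that depend on the whole sample. The proof of Theorem 1 applies two devices from compressed sensing to a resolvent: a union bound over supports (Baraniuk et al., 2008) and a decomposition into sparse blocks (Candès et al., 2006).

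Fixed-point descriptions of a single convex estimator are well established (Thrampoulidis et al., 2018; El Karoui, 2018). Mai and Liao (2025), Yaakoubi et al. (2026) and Zhang et al. (2026) give versions with a non-Gaussian index, and our system (6) has the same form. These descriptions do not give the alignment of the estimator with the sample eigenvectors, which is what Theorem 2 supplies. Its proof uses the leave-one-out method of El Karoui (2018). The idea of subtracting a linear term so that the remainder has zero average derivative comes from orthogonal approximate message passing (Ma and Ping, 2017).

## 2 Setup and Regularised Balancing Estimation

### 2.1 Source and target designs

Let $X\in\mathbb R^{n\times p}$ contain the control covariates $x_i^\top$, with sample mean $\bar x$. All weights will sum to one, so we may place the origin at the control population mean. The treated population mean $\nu$ is then the mean shift.

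Two fixed sets of treated units, of sizes $n_{\rm P}$ and $n_{\rm E}$, are used for balancing and for augmentation. They may coincide, overlap, or be disjoint. Write their covariate means as $\bar x_{\rm P}=\nu+\epsilon_{\rm P}$ and $\bar x_{\rm E}=\nu+\epsilon_{\rm E}$.

**Assumption 1 (Covariate design).**

(a) The ratios $p/n$, $p/n_{\rm P}$ and $p/n_{\rm E}$ stay in a compact subset of $(0,\infty)$.

(b) $X=Z\Sigma^{1/2}$, and the treated covariates are $\nu+\Sigma_1^{1/2}z_{1j}$. The entries of $Z$ are i.i.d. The entries of the vectors $z_{1j}$ are independent of each other and of $Z$. All entries have mean zero and variance one, and their fourth powers are uniformly integrable.

(c) The eigenvalues of $\Sigma$ and $\Sigma_1$ stay in a compact subset of $(0,\infty)$.

### 2.2 Base balancing weights

Call $\gamma\in\mathbb R^n$ *normalised* if $\mathbf 1^\top\gamma=1$, and put $\Delta_{\rm P}=\bar x_{\rm P}-X^\top\gamma$. For $\alpha>0$, the penalised balancing weights are $\widehat\gamma_\alpha=\widehat w_\alpha/n$, where $\widehat w_\alpha$ minimises

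$$
\Phi_\alpha(w)=\frac1n\sum_{i=1}^n\mathcal C(w_i)+\frac1{2\alpha}\Big\|\bar x_{\rm P}-\frac1nX^\top w\Big\|^2
\quad\text{subject to}\quad \frac1n\sum_{i=1}^nw_i=1. \tag{1}
$$

**Assumption 2 (Dispersion).** The fixed function $\mathcal C:\mathbb R\to(-\infty,\infty]$ is closed, convex, and finite on $[1-c_0,1+c_0]$ for some $c_0>0$. Either

(a) it is strongly convex, or

(b) it is infinite on $(-\infty,0)$ and strongly convex on every bounded interval.

Examples are $w\log w$, $-\log w$, and $w^2/2$ with or without nonnegativity and a cap above one. Unconstrained $w^2/2$ gives the *ridge base weights* with penalty $\alpha$. Under Assumption 2, problem (1) has a unique solution.

### 2.3 Ridge augmentation and its risk

Let $C_0=I-\mathbf 1\mathbf 1^\top/n$ and $S^c=X^\top C_0X/n$. Fix $\lambda_->0$. For $\lambda\in\Lambda=[\lambda_-,\infty]$, the augmented weights are

$$
\gamma_\lambda=\gamma+\tfrac1nC_0X(S^c+\lambda I)^{-1}(\bar x_{\rm E}-X^\top\gamma),\qquad \gamma_\infty=\gamma .
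$$

For constants $r^2,\sigma_0^2>0$, define

$$
B_n(\lambda;\gamma)=\frac{r^2}{p}\|X^\top\gamma_\lambda-\nu\|^2,\qquad
V_n(\lambda;\gamma)=\sigma_0^2\|\gamma_\lambda\|^2,\qquad R_n=B_n+V_n .
$$

Suppose the control response is affine, with centred random slopes of covariance $r^2I/p$ and noise variance $\sigma_0^2$. If $\gamma$ does not use the outcomes, then $R_n$ is the conditional mean squared error for the counterfactual mean (Yang et al., 2026, Section 3.1). Below, $Q$ stands for any of $B,V,R$.

## 3 Conditional Prediction Risk under Adaptive Weights

### 3.1 A family of deterministic equivalents

Let $v=v(\lambda)>0$ solve $1/v=\lambda+n^{-1}\operatorname{tr}\{\Sigma(I+v\Sigma)^{-1}\}$. Define a probability measure $F$, a positive semidefinite matrix measure $\mathfrak m$, and a scalar measure $F_\Sigma$ by

$$
\int\frac{F(dt)}{t+\lambda}=v,\qquad
\int\frac{\mathfrak m(dt)}{t+\lambda}=\frac{(I+v\Sigma)^{-1}}{\lambda},\qquad
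F_\Sigma=\frac1n\operatorname{tr}(\Sigma\mathfrak m). \tag{2}
$$

They exist and are supported in a fixed compact interval (Appendix A.1).

Our equivalents have three parameters: a balancing strength $a\ge0$, a linear tilt $s\in\mathbb R^p$, and a noise level $\varrho^2\ge0$. Define the following functions of $t$:

$$
h=\frac{\lambda}{t+\lambda},\qquad g=\frac{h}{1+at},\qquad k=\frac{1-g}{t}=\frac{a+(t+\lambda)^{-1}}{1+at},
$$

$$
d_B=(1-h)\epsilon_{\rm E}+(h-g)\epsilon_{\rm P}-g\,(\nu-ts),\qquad
d_V=gs+k\,(\nu+\epsilon_{\rm P})+\frac{\epsilon_{\rm E}-\epsilon_{\rm P}}{t+\lambda}.
$$

With expectations taken over the treated sample, set

$$
\begin{aligned}
\mathsf B_n(\lambda;a,s,\varrho^2)&=\frac{r^2}{p}\Big\{\mathbb E\!\int d_B^\top\mathfrak m(dt)\,d_B+\int g^2\,dF_\Sigma+\varrho^2\!\int tg^2\,dF\Big\},\\
\mathsf V_n(\lambda;a,s,\varrho^2)&=\frac{\sigma_0^2}{n}\Big\{1+\mathbb E\!\int t\,d_V^\top\mathfrak m(dt)\,d_V+\int tk^2\,dF_\Sigma+\varrho^2\!\int g^2\,dF\Big\},
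\end{aligned} \tag{3}
$$

and $\mathsf R_n=\mathsf B_n+\mathsf V_n$. The expectations involve only second moments. The integrands are rational in $t$, so partial fractions and (2) evaluate the integrals.

The design-independent formula is the special case

$$
\mathsf Q_n^\circ(\lambda;\gamma)=\mathsf Q_n(\lambda;0,0,n\|C_0\gamma\|^2).
$$

Indeed, $tk^2=(h-h^2)/\lambda$ when $a=0$, and differentiating (2) gives

$$
\int h^2\,d\mathfrak m=(I+v\Sigma)^{-2}\{I+(v+\lambda v')\Sigma\},\quad
\int h^2\,dF=-\lambda^2v',\quad \int th^2\,dF=\lambda^2(v+\lambda v').
$$

In the notation of Yang et al., $\widetilde v_{v,n}=-v'$ and $\widetilde v_{b,n}=v+\lambda v'$. Their equivalents are therefore $n^\eta\mathsf Q^\circ_n$, with the $O(n^{\eta-1})$ terms omitted when $\eta<1$.

### 3.2 Arbitrary base weights under weak overlap

**Theorem 1 (Risk equivalents uniform over base weights).** *Suppose Assumption 1 holds. Let $\gamma^\circ\in\mathbb R^n$ be independent of the covariates, with $\gamma^\circ=0$ allowed, and let $m_n=o(n)$ be positive integers. Define*

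$$
T(\gamma)=\|\gamma\|_2^2+\|\gamma^\circ\|_2^2+\frac{\|\nu\|_2^2}{n}+\frac{\|\gamma-\gamma^\circ\|_1^2}{m_n}.
$$

*Then*

$$
\sup_{\gamma:\,\mathbf 1^\top\gamma=1}\ \sup_{\lambda\in\Lambda}\ \frac{|Q_n(\lambda;\gamma)-\mathsf Q_n^\circ(\lambda;\gamma)|}{T(\gamma)}\xrightarrow{\ \mathbb P\ }0 . \tag{4}
$$

Under the assumptions of Yang et al., taking $\gamma=\gamma^\circ$ gives $T(\gamma)=O(n^{-\eta})$ and recovers their theorem. Because (4) is uniform, $\gamma$ may also be any function of the data.

**Corollary 1 (Sharp range of the design-independent formula).** *Suppose Assumption 1 holds.*

(a) *Let $\eta\in[0,1)$ and $\|\nu\|^2=O(n^{1-\eta})$. Let $\widehat\gamma$ be any normalised weights with $\|C_0\widehat\gamma\|^2=O_{\mathbb P}(n^{-\eta})$ and $\|\widehat\gamma\|_1=o_{\mathbb P}(n^{(1-\eta)/2})$. Then*

$$
n^\eta\sup_{\lambda\in\Lambda}|Q_n(\lambda;\widehat\gamma)-\mathsf Q_n^\circ(\lambda;\widehat\gamma)|\xrightarrow{\ \mathbb P\ }0 .
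$$

(b) *Part (a) is false if $o_{\mathbb P}$ is replaced by $O_{\mathbb P}$.*

(c) *The convergence*

$$
\sup_{\gamma\ge0,\ \mathbf 1^\top\gamma=1}\ \sup_{\lambda\in\Lambda}\Big|\frac{R_n(\lambda;\gamma)}{\mathsf R_n^\circ(\lambda;\gamma)}-1\Big|\xrightarrow{\ \mathbb P\ }0
$$

*holds if and only if $\|\nu\|\to\infty$.*

Nonnegative normalised weights have $\ell_1$ norm one. The $\ell_1$ condition in (a) is thus automatic for entropy balancing, nonnegative stable weights, synthetic controls, and normalised propensity weights fitted on the same sample.

### 3.3 Convex balancing in the boundary regime

We now take $\|\nu\|=O(1)$, which corresponds to $\eta=1$. For $\tau,N\ge0$, put $A_\tau=(\alpha I+\tau\Sigma)^{-1}$ and

$$
\kappa(\tau)=\frac{\operatorname{tr}(\Sigma A_\tau)}n,\qquad
\omega(\tau,N)^2=N^2\,\frac{\operatorname{tr}(\Sigma^2A_\tau^2)}n+\frac{\operatorname{tr}(\Sigma_1\Sigma A_\tau^2)}{n_{\rm P}} . \tag{5}
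$$

Let $f_\kappa(y)=\arg\min_w\{\mathcal C(w)+\kappa w^2/2-yw\}$. This function is nondecreasing and $\kappa^{-1}$-Lipschitz. Let $x$ have the control covariate law, and let $G\sim\mathcal N(0,1)$ be independent of $x$. Consider the following system in $\theta\in\mathbb R^p$, $b\in\mathbb R$, $\tau\ge0$ and $W\in L^2$:

$$
\begin{gathered}
W=f_\kappa(x^\top\theta+\omega G+b),\qquad \mathbb EW=1,\qquad \alpha\theta=\nu-\mathbb E[xW],\\
\mathbb E[GW]=\tau\omega,\qquad \kappa=\kappa(\tau),\qquad \omega=\omega(\tau,\|W\|_{L^2}).
\end{gathered} \tag{6}
$$

Fix a compact interval $\mathcal A\subset(0,\infty)$.

**Proposition 1 (Well-posedness).** *Suppose Assumptions 1 and 2 hold and $\|\nu\|=O(1)$. Then (6) has a solution, and $(\theta,\tau,W)$ is unique. The quantities $\|\theta\|$, $|b|$, $\tau$, $\|W\|_{L^2}$, $\kappa^{\pm1}$, $\omega^{\pm1}$ and $(1-\kappa\tau)^{-1}$ are bounded uniformly in $n$ and $\alpha\in\mathcal A$, and $\kappa\tau<1$.*

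The three parameters come from the linear regression of $W$ on $(1,x,G)$:

$$
a=\frac{\tau}{\alpha(1-\kappa\tau)},\quad
s=\frac{\Sigma^{-1}\mathbb E[xW]-\tau\theta}{1-\kappa\tau},\quad
\varrho^2=\frac{\operatorname{Var}\big(W-x^\top\Sigma^{-1}\mathbb E[xW]-\tau\omega G\big)}{(1-\kappa\tau)^2}. \tag{7}
$$

**Theorem 2 (Risk equivalents for convex balancing weights).** *Suppose Assumptions 1 and 2 hold and $\|\nu\|=O(1)$. With $(a,s,\varrho^2)$ given by (7) for each $\alpha$,*

$$
\sup_{\alpha\in\mathcal A}\ \sup_{\lambda\in\Lambda}\ n\,\big|Q_n(\lambda;\widehat\gamma_\alpha)-\mathsf Q_n(\lambda;a,s,\varrho^2)\big|\xrightarrow{\ \mathbb P\ }0 .
$$

Since $n\mathsf R_n\ge\sigma_0^2$, the relative error of the risk also vanishes. Uniformity allows $\alpha$ to be selected from the data. In particular, it covers the tolerance-constrained form of (1) whenever the corresponding $\alpha$ lies in $\mathcal A$.

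The same family describes weights built from a fixed score.

**Proposition 2 (Score weights).** *Suppose Assumption 1 holds and $\|\nu\|=O(1)$. Let $q=q_n\ge0$ satisfy $\mathbb Eq(x)=1$, with $q(x)^2$ uniformly integrable, and let $\widehat\gamma_i=q(x_i)/\sum_jq(x_j)$. Put $s=\Sigma^{-1}\mathbb E[xq(x)]$ and $\varrho^2=\operatorname{Var}q(x)-s^\top\Sigma s$. Then*

$$
\sup_{\lambda\in\Lambda}n|Q_n(\lambda;\widehat\gamma)-\mathsf Q_n(\lambda;0,s,\varrho^2)|\xrightarrow{\ \mathbb P\ }0.
$$

For the true density ratio, $s=\Sigma^{-1}\nu$ and $\varrho^2=\chi^2-\nu^\top\Sigma^{-1}\nu$, where $\chi^2$ is the chi-squared divergence of the target law from the source law.

### 3.4 Qualitative implications

**Corollary 2 (Ridge base weights dominate).** *In the setting of Theorem 2, let $Z$ be Gaussian and fix $\alpha$. Then $s=0$ and $a>0$. Let $\gamma^{\rm r}$ be the ridge base weights with penalty $1/a$. Uniformly over $\lambda\in\Lambda$,*

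$$
\begin{aligned}
p\{B_n(\lambda;\widehat\gamma_\alpha)-B_n(\lambda;\gamma^{\rm r})\}&=r^2\varrho^2\int tg^2\,dF+o_{\mathbb P}(1),\\
n\{V_n(\lambda;\widehat\gamma_\alpha)-V_n(\lambda;\gamma^{\rm r})\}&=\sigma_0^2\varrho^2\int g^2\,dF+o_{\mathbb P}(1).
\end{aligned}
$$

*Both leading terms are bounded away from zero unless $\mathcal C$ is quadratic on all of $\mathbb R$.*

The gap has the same order as the risk, and tuning $\lambda$ over $\Lambda$ cannot close it. This comparison is specific to the affine random-effects criterion. Nonnegative weights may have other advantages when the outcome model is wrong.

## 4 Discussion

The effect of adaptivity depends on the severity of extrapolation. When the mean shift diverges, nonnegative base weights influence the leading risk only through their Euclidean norm. When it is bounded, their alignment with the design matters, and (7) describes that alignment for convex balancing.

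We give no convergence rates, and both penalties are bounded away from zero. In the boundary regime we do not treat unit-specific dispersions, coordinatewise balance constraints, or logistic propensity weights fitted on the same controls.

# Appendices

**Organisation.**

| Appendix | Content |
|---|---|
| A.1–A.2 | Preliminaries and reduction of the risk to resolvent forms |
| A.3 | Proof of Theorem 1 |
| A.4 | Proof of Proposition 1 and stability of (6) |
| A.5 | Proof of Theorem 2 |
| A.6 | Proofs of Proposition 2 and the corollaries |
| B | Leave-one-out tools used in A.5 and A.6 |

**Notation.** Put $B_0=X/\sqrt n$, $S=B_0^\top B_0$ and $u=\mathbf 1/\sqrt n$, so that $\bar x=B_0^\top u$ and $S^c=S-\bar x\bar x^\top$. Let

$$
M_0=(S+\lambda I)^{-1},\qquad R_0=(B_0B_0^\top+\lambda I)^{-1},\qquad \pi=\operatorname{tr}(\Sigma M_0)/n .
$$

We often use $B_0M_0B_0^\top=I-\lambda R_0$. Unmarked norms are Euclidean or operator norms. For $w\in\mathbb R^n$, $\bar w$ is its average and $\|w\|_n=\|w\|/\sqrt n$. The treated sample is denoted by $X_1$. Constants $c,C>0$ do not depend on $n$.

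## A Proofs of the Main Theoretical Results

### A.1 Preliminaries

**Spectral measures.** The function $v$ is the transform of the companion Marchenko–Pastur law $F$, which is supported in $[0,(1+\sqrt{p/n})^2\|\Sigma\|]$ (Bai and Silverstein, 2010). For an eigenvalue $\sigma$ of $\Sigma$, the function $\lambda+\sigma\lambda v(\lambda)$ is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function (Schilling et al., 2012, Theorem 7.3). This reciprocal is analytic for $|\lambda|>C$, with expansion

$$
\lambda^{-1}-\sigma\lambda^{-2}+(\sigma^2+\sigma\operatorname{tr}\Sigma/n)\lambda^{-3}+\cdots .
$$

It is therefore the transform of a probability measure on $[0,C]$. Summing over the eigenprojections of $\Sigma$ defines $\mathfrak m$. The expansion and the equation for $v$ give

$$
\int t\,dF=\frac{\operatorname{tr}\Sigma}n,\quad \int t\,d\mathfrak m=\Sigma,\quad \int t^2\,d\mathfrak m=\Sigma^2+\frac{\operatorname{tr}\Sigma}n\Sigma,\quad \int\frac{dF_\Sigma}{t+\lambda}=\frac1{\lambda v}-1 . \tag{8}
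$$

**Truncation.** Fix $\iota>0$. Truncating and restandardising each entry $z$ gives uniformly bounded entries $z'$ that satisfy Assumption 1 and $\mathbb E|z-z'|^4\le\iota^4$. For a matrix with independent centred entries, Latała (2005) proves

$$
\mathbb E\|(a_{ij})\|\le C\Big\{\max_i\big(\textstyle\sum_j\mathbb Ea_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb Ea_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb Ea_{ij}^4\big)^{1/4}\Big\}.
$$

Marking truncated objects by primes, we obtain

$$
\mathbb E\|B_0\|\le C,\qquad \mathbb E\|B_0-B_0'\|\le C\iota,\qquad \mathbb E\|\bar x_{\rm P}-\bar x_{\rm P}'\|^2\le C\iota^2 . \tag{9}
$$

For fixed $\lambda$, the matrices $M_0$, $R_0$ and $B_0M_0$ are globally Lipschitz functions of $B_0$ in operator norm. This follows from

$$
\begin{pmatrix}\sqrt\lambda I&B_0^\top\\-B_0&\sqrt\lambda I\end{pmatrix}^{-1}
=\begin{pmatrix}\sqrt\lambda M_0&-M_0B_0^\top\\B_0M_0&\sqrt\lambda R_0\end{pmatrix},
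$$

because this inverse has norm at most $\lambda^{-1/2}$.

**Isotropic law.** We use the anisotropic law outside the spectrum in the following form (Knowles and Yin, 2017; see also Yang et al., 2026, Appendices B.3 and C.1). Suppose Assumption 1 holds with bounded entries. For fixed $\lambda>0$ and deterministic unit vectors $e,\tilde e\in\mathbb R^n$ and $y,\tilde y\in\mathbb R^p$,

$$
e^\top(R_0-vI)\tilde e,\qquad e^\top B_0M_0y,\qquad y^\top\{\lambda M_0-(I+v\Sigma)^{-1}\}\tilde y\qquad\text{are }o_{\mathbb P}(1). \tag{10}
$$

By truncation, (10) holds under Assumption 1 alone. By conditioning, it holds for vectors independent of $X$. The forms are bounded, so averaging over the eigenvectors of $\Sigma$ gives $1+\pi=1/(\lambda v)+o_{\mathbb P}(1)$.

### A.2 From generic residuals to risk paths

Consider random sets $\mathcal U_n\subset\mathbb R^n$ with $\sup_{e\in\mathcal U_n}\|e\|=O_{\mathbb P}(1)$. Call them *generic* if, for each fixed $\lambda\in(0,\infty)$ and each sequence of $X_1$-measurable unit vectors $y$,

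$$
\sup_{e,\tilde e\in\mathcal U_n\cup\{u\}}\big\{|e^\top(R_0-vI)\tilde e|+|e^\top B_0M_0y|\big\}\xrightarrow{\ \mathbb P\ }0 .
$$

Linear combinations with boundedly many terms and bounded coefficients preserve this property.

**Lemma A.1 (Risk transfer).** *Let $\mathcal U_n$ be generic, let $s$ be deterministic, and fix $\bar a<\infty$. Consider all $a\in[0,\bar a]$, $L\ge(1+\|\nu\|^2+\|s\|^2)^{1/2}$, $e\in L\,\mathcal U_n$ and normalised $\gamma$ such that*

$$
\sqrt n\,C_0\gamma=C_0\{e+B_0(a\Delta_{\rm P}+s)\}. \tag{11}
$$

*Uniformly over these choices and $\lambda\in\Lambda$,*

$$
Q_n(\lambda;\gamma)=\mathsf Q_n(\lambda;a,s,\|C_0e\|^2)+o_{\mathbb P}(1)\,L^2/n .
$$

*Proof.* Replace $e$ by $C_0e=e-(u^\top e)u$, and put $\xi=B_0^\top e$. By (11), $X^\top\gamma=\bar x+\xi+S^c(a\Delta_{\rm P}+s)$. Hence

$$
\Delta_{\rm P}=(I+aS^c)^{-1}(\nu+\epsilon_{\rm P}-\bar x-\xi-S^cs).
$$

Substituting $\bar x_{\rm E}-X^\top\gamma=\Delta_{\rm P}+\epsilon_{\rm E}-\epsilon_{\rm P}$ into the definition of $\gamma_\lambda$ gives the exact identities

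$$
\begin{aligned}
X^\top\gamma_\lambda-\nu&=d_B(S^c)+g(S^c)(\bar x+\xi),\\
n\|\gamma_\lambda\|^2&=1+\|e\|^2+2\xi^\top\zeta+\zeta^\top S^c\zeta,\qquad \zeta=d_V(S^c)-k(S^c)(\bar x+\xi).
\end{aligned} \tag{12}
$$

Let $y,\tilde y$ range over $\nu,s,\epsilon_{\rm P},\epsilon_{\rm E}$. Write $\approx$ for equality up to a uniform error $o_{\mathbb P}(1)L^2$. For any fixed $\lambda>0$, genericity gives

$$
\xi^\top M_0\xi\approx(1-\lambda v)\|e\|^2,\qquad \bar x^\top M_0\bar x=1-\lambda v+o_{\mathbb P}(1),\qquad \xi^\top M_0y\approx0,
$$

while $\bar x^\top M_0\xi$ and $\bar x^\top M_0y$ are $o_{\mathbb P}(1)L$. By Sherman–Morrison,

$$
(S^c+\lambda I)^{-1}=M_0+\frac{M_0\bar x\bar x^\top M_0}{1-\bar x^\top M_0\bar x},
$$

and the denominator is $\lambda v+o_{\mathbb P}(1)$ with $\lambda v\ge c$. Together with (8) and (10), this shows that for $f(t)=1/(t+\lambda)$,

$$
y^\top f(S^c)\tilde y\approx\mathbb E\!\int f\,y^\top\mathfrak m(dt)\tilde y,\quad
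\bar x^\top f(S^c)\bar x\approx\!\int f\,dF_\Sigma,\quad
\xi^\top f(S^c)\xi\approx\|e\|^2\!\int tf\,dF, \tag{13}
$$

and that the mixed forms between $y$, $\bar x$ and $\xi$ are $\approx0$. The expectation in (13) may be inserted because, for a bounded deterministic matrix, bilinear forms in $\epsilon_{\rm P},\epsilon_{\rm E}$ have variance $O(p/n^2)$. Linear forms against deterministic unit vectors have variance $O(1/n)$.

Choose $K$ so that $[0,K]$ contains the supports in (2) and, with probability as close to one as desired, the spectrum of $S^c$. The closed span of the functions $1/(t+\lambda)$ contains every $(t+1)^{-j}$, $j\ge1$. By Stone–Weierstrass it equals $C[0,K]$. All the forms above are bounded by $O_{\mathbb P}(1)L^2\|f\|_\infty$. Thus (13) and the mixed estimates hold uniformly over compact subsets of $C[0,K]$.

The functions arising in (12) form such a subset, since they are continuous in $(t,1/\lambda,a)$. Expanding (12) and using $1-2tk+t^2k^2=g^2$ gives (3). ∎

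### A.3 Proof of Theorem 1

**Lemma A.2 (Uniform isotropy).** *Let $m=m_n=o(n)$ be a positive integer and let $e^\circ$ be a deterministic unit vector. Then*

$$
\{e:\|e\|_2\le1,\ \|e\|_1\le\sqrt m\}\cup\{e^\circ\}
$$

*is generic.*

*Proof.* By Appendix A.1, we may assume bounded entries and deterministic $y$. Pairs drawn from $\{e^\circ,u\}$ are covered by (10).

Sort the coordinates of any other $e$ by magnitude and split them into blocks $e_1,e_2,\dots$ of size $m$. Since $\|e_{l+1}\|_2\le\|e_l\|_1/\sqrt m$, we have $\sum_l\|e_l\|_2\le2$. It therefore suffices to show, for a deterministic unit vector $d\in\mathbb R^n$, that

$$
\max_{|J|=2m}\Big\{\|(R_0)_{JJ}-vI\|+\|B_JM_0y\|+\|((R_0-vI)d)_J\|\Big\}\xrightarrow{\ \mathbb P\ }0 . \tag{14}
$$

Here $B_J$ consists of the rows of $B_0$ indexed by $J$.

Let $M^{(J)}=(B_{J^c}^\top B_{J^c}+\lambda I)^{-1}$, $P_J=(I+B_JM^{(J)}B_J^\top)^{-1}$ and $y_J=B_{J^c}^\top d_{J^c}$. The Woodbury identity gives

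$$
\lambda(R_0)_{JJ}=P_J,\qquad B_JM_0=P_JB_JM^{(J)},\qquad \lambda(R_0d)_J=P_J\big(d_J-B_JM^{(J)}y_J\big).
$$

The matrix $M^{(J)}$ and the vectors $M^{(J)}y$ and $M^{(J)}y_J$ are independent of $B_J$. Their norms are bounded deterministically.

For a fixed unit vector $\beta\in\mathbb R^J$, the vector $Z_J^\top\beta$ has independent, standardised, uniformly sub-Gaussian coordinates. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Hoeffding's inequality conditionally on $B_{J^c}$. For $\delta\in(0,1)$, each of

$$
\beta^\top B_JM^{(J)}B_J^\top\beta-\tfrac1n\operatorname{tr}(\Sigma M^{(J)}),\qquad \beta^\top B_JM^{(J)}y,\qquad \beta^\top B_JM^{(J)}y_J
$$

exceeds $\delta$ in absolute value with probability at most $2e^{-cn\delta^2}$. A union bound over $J$ and a $1/4$-net of vectors $\beta$ has at most $\binom n{2m}9^{2m}=e^{o(n)}$ terms.

Finally, $M^{(J)}-M_0$ has rank at most $2m$, so $\operatorname{tr}(\Sigma M^{(J)})/n=\pi+O(m/n)$. Hence $\max_J\|P_J-\lambda vI\|=o_{\mathbb P}(1)$, and (14) follows. ∎

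*Proof of Theorem 1.* Condition on $\gamma^\circ$. Equation (11) holds with $a=0$, $s=0$ and $e=\sqrt n\gamma$. Take $L^2=nT(\gamma)$, which is at least $1+\|\nu\|^2$ because $n\|\gamma\|^2\ge1$. Then

$$
e/L=\gamma^\circ/\sqrt{T(\gamma)}+(\gamma-\gamma^\circ)/\sqrt{T(\gamma)} .
$$

The first term has a fixed direction and norm at most one. The second has $\ell_2$ norm at most $2$ and $\ell_1$ norm at most $\sqrt{m_n}$. By Lemma A.2, all such vectors together form a generic set. Lemma A.1 gives (4). ∎

### A.4 Proof of Proposition 1

**Step 1: Fixed $(\kappa,\omega)$.** Fix $\tau\ge0$ and $N\ge1$, and set $\kappa=\kappa(\tau)$ and $\omega=\omega(\tau,N)$. Let $\mathcal C_\kappa^*$ be the convex conjugate of $\mathcal C(w)+\kappa w^2/2$. Its derivative is $f_\kappa$. Since $\mathcal C_\kappa^*(y)\ge(1\pm c_0)y-C$,

$$
\mathbb E\,\mathcal C_\kappa^*(x^\top\theta+\omega G+b)-b-\nu^\top\theta+\tfrac\alpha2\|\theta\|^2\ \ge\ c_0|b|-C-\nu^\top\theta+\tfrac\alpha2\|\theta\|^2. \tag{15}
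$$

The left side therefore has a minimiser $(\theta,b)$, which solves the first line of (6).

For solutions $W,W'$ of that line at $(\kappa,\omega)$ and $(\kappa',\omega')$, monotonicity of $\partial\mathcal C$ gives

$$
\kappa\|W-W'\|_{L^2}\le|\omega-\omega'|+|\kappa-\kappa'|\,\|W'\|_{L^2}.
$$

Thus $W$ is unique and continuous in $(\tau,N)$.

**Step 2: A priori bounds.** Gaussian integration by parts gives $\tilde\tau:=\mathbb E[GW]/\omega=\mathbb Ef_\kappa'(x^\top\theta+\omega G+b)\ge0$. For every $L>1$ there is $\mu_L>0$ such that

$$
\kappa\tilde\tau\le\frac1L+\Big(1-\frac1L\Big)\frac{\kappa}{\kappa+\mu_L}. \tag{16}
$$

Under Assumption 2(a) this is immediate. Under 2(b), use $\mathbb P(W\ge L)\le1/L$ and the bound $f_\kappa'\le(\kappa+\mu_L)^{-1}$ on $\{f_\kappa<L\}$.

As $\tau\to\infty$, we have $\kappa(\tau)\to0$ and $\tau\kappa(\tau)\to p/n$, uniformly in $n$ and $\alpha$. Taking $L$ large in (16) gives a constant $\bar\tau$ such that $\tilde\tau\ge\tau$ implies $\tau<\bar\tau$.

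Next suppose that $\tilde\tau=\tau$ and $\|W\|_{L^2}\ge N$. Put $U=x^\top\theta+\omega G-\kappa W$, so that $U+b\in\partial\mathcal C(W)$. Monotonicity against the point $1$, with $\mathbb EW=1$, gives

$$
0\le\mathbb E[U(W-1)]=\theta^\top(\nu-\alpha\theta)+\tau\omega^2-\kappa\,\mathbb EW^2+\kappa\le C-\frac{\alpha\operatorname{tr}(\Sigma A_\tau^2)}n\,\mathbb EW^2 .
$$

Hence $\|W\|_{L^2}<\bar N$ for a constant $\bar N$.

**Step 3: Existence.** By Brouwer's theorem, the map $(\tau,N)\mapsto(\tilde\tau\wedge\bar\tau,\ \|W\|_{L^2}\wedge\bar N)$ has a fixed point in $[0,\bar\tau]\times[1,\bar N]$. Step 2 shows that neither truncation is active there, so (6) holds.

Step 2 applies to every solution and bounds $\tau$, $\|W\|_{L^2}$, $\|\theta\|$, $\kappa^{\pm1}$ and $\omega^{\pm1}$. Comparing (15) with the value of its left side at the origin bounds $b$. Taking $L=2$ in (16) gives $1-\kappa\tau\ge c$. Uniqueness follows from the next lemma. ∎

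**Lemma A.3 (Stability).** *Let $(\theta,b,\tau,W)$ solve (6). For any $\tau'\ge0$ and $W'\in L^2$, put $N'=\|W'\|_{L^2}$, $\theta'=(\nu-\mathbb E[xW'])/\alpha$, $\kappa'=\kappa(\tau')$, $\omega'=\omega(\tau',N')$ and $U'=x^\top\theta'+\omega'G-\kappa'W'$. Suppose*

$$
U'+b-\varepsilon W'+\mathfrak r_1\in\partial\mathcal C(W'),\qquad \mathbb E[GW']=\tau'\omega'+\mathfrak r_2,
$$

*where $(\|\mathfrak r_1\|_{L^2}+|\mathfrak r_2|)(1+N')\le\varepsilon$. If $0\le\varepsilon\le c$, then*

$$
|\tau-\tau'|+\|W-W'\|_{L^2}\le C\sqrt\varepsilon .
$$

*If $\mathbb EW'=1$, the constant $b$ in the hypothesis may be replaced by any other.*

*Proof.* Let $N=\|W\|_{L^2}$. Take independent $\zeta_0\sim\mathcal N(0,\Sigma/n)$ and $\zeta_1\sim\mathcal N(0,\Sigma_1/n_{\rm P})$. Set $\vartheta=A_\tau(\zeta_1+N\zeta_0)$ and $\vartheta'=A_{\tau'}(\zeta_1+N'\zeta_0)$. Then $\mathbb E\vartheta^\top\Sigma\vartheta=\omega^2$ and $\mathbb E\zeta_0^\top\vartheta=\kappa N$, and likewise with primes.

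Pair the identity $A_\tau^{-1}\vartheta-A_{\tau'}^{-1}\vartheta'=(N-N')\zeta_0$ with $\vartheta-\vartheta'$. Since $\mathbb E\vartheta^\top\Sigma\vartheta'\le\omega\omega'$,

$$
\alpha\,\mathbb E\|\vartheta-\vartheta'\|^2+(\tau\omega-\tau'\omega')(\omega-\omega')\le(N-N')(\kappa N-\kappa'N').
$$

Direct expansion gives

$$
\begin{aligned}
\mathbb E[(U-U')(W-W')]={}&-\alpha\|\theta-\theta'\|^2+(\omega-\omega')(\tau\omega-\tau'\omega'-\mathfrak r_2)\\
&-(N-N')(\kappa N-\kappa'N')-(\kappa+\kappa')(NN'-\mathbb E[WW']).
\end{aligned}
$$

Monotonicity gives $\mathbb E[(U-U'+\varepsilon W'-\mathfrak r_1)(W-W')]\ge0$. A change in $b$ leaves this inequality intact when $\mathbb EW'=1$. Combine these three relations, using $\mathbb E[W'(W-W')]\le N^2/4$ and $\omega'\le C(1+N')$. The result is

$$
\alpha\,\mathbb E\|\vartheta-\vartheta'\|^2+\kappa\,(NN'-\mathbb E[WW'])\le C\varepsilon . \tag{17}
$$

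Both terms on the left are nonnegative.

Let $\omega_0=N\{\operatorname{tr}(\Sigma^2A_\tau^2)/n\}^{1/2}\ge c$, and define $\omega_0'$ analogously. Since $\zeta_0$ and $\zeta_1$ are independent, the first term in (17) gives $|\omega-\omega'|+|\omega_0-\omega_0'|\le C\sqrt\varepsilon$. In particular, $N'\ge c$. The second term then gives $\|W/N-W'/N'\|_{L^2}\le C\sqrt\varepsilon$.

Pairing with $G$ yields $|\tau\omega/N-\tau'\omega'/N'|\le C\sqrt\varepsilon$. Multiply the two terms by $\omega_0/\omega$ and $\omega_0'/\omega'$, respectively. This gives

$$
|\ell(\tau)-\ell(\tau')|\le C\sqrt\varepsilon,\qquad \ell(\tau):=\{\operatorname{tr}(\tau^2\Sigma^2A_\tau^2)/n\}^{1/2}.
$$

The function $\ell$ is increasing, with derivative at least $c$ on $[0,\bar\tau+1]$. Hence $|\tau-\tau'|\le C\sqrt\varepsilon$. The bound on $\omega_0-\omega_0'$ now gives $|N-N'|\le C\sqrt\varepsilon$, and the bound on $W-W'$ follows. ∎

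### A.5 Proof of Theorem 2

Entropy has little curvature at large weights. Such weights are few, and the next lemma shows that the imbalance term supplies the missing curvature.

**Lemma A.4 (Curvature).** *For each $\delta>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. For all $\alpha\in\mathcal A$ and all $w,\tilde w\in(\operatorname{dom}\mathcal C)^n$ with averages at most $2$,*

$$
\Phi_\alpha(w)+\Phi_\alpha(\tilde w)-2\Phi_\alpha\big(\tfrac{w+\tilde w}2\big)\ge c\|w-\tilde w\|_n^2 .
$$

*Proof.* Only Assumption 2(b) needs an argument. Apply Lemma A.2 with $\lambda=1$. Uniformly over unit vectors $d$ with at most $m_n=o(n)$ nonzero entries,

$$
\|B_0^\top d\|^2\ge d^\top(I-R_0)d=1-v(1)+o_{\mathbb P}(1),
$$

and $1-v(1)\ge2c_1^2$ for some $c_1>0$. This holds for every sequence $m_n=o(n)$. A diagonal argument therefore gives a fixed $L$ such that, with probability at least $1-\delta/2$ for large $n$, every $d$ with at most $4n/L$ nonzero entries satisfies $\|B_0^\top d\|\ge c_1\|d\|$.

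Now let $d=w-\tilde w$ and $J=\{i:w_i\vee\tilde w_i>L\}$. By nonnegativity, $|J|\le4n/L$. The left side of the claim is at least

$$
\frac{\mu_L\|d_{J^c}\|^2}{4n}+\frac{\|B_0^\top d\|^2}{4\alpha n}.
$$

Since $c_1\|d_J\|\le\|B_0^\top d\|+\|B_0\|\|d_{J^c}\|$ and $\|B_0\|=O_{\mathbb P}(1)$, the claim follows. ∎

*Proof of Theorem 2.* First fix a deterministic sequence $\alpha\in\mathcal A$, and let $(\theta,b,\tau,W)$ solve (6). Call a quantity $Y_{n,\varepsilon}$ *negligible* if $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb P(|Y_{n,\varepsilon}|>\delta)=0$ for every $\delta>0$.

**Step 1: A smooth approximating problem.** The function $\varphi_\varepsilon(y)=f_\varepsilon(y+b)$ is nondecreasing and $\varepsilon^{-1}$-Lipschitz, with $|\varphi_\varepsilon(0)|\le C_\varepsilon$. Mollify it to obtain $\varphi$ with $\|\varphi-\varphi_\varepsilon\|_\infty\le\iota$, and truncate the covariates with the same $\iota\le\varepsilon$.

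Apply Proposition B.2 to $\varphi$ and the truncated covariates. Mark all resulting objects by primes. Its bounds on the deterministic parameters depend on $\varepsilon$ but not on $\iota$.

Couple $x'$ to $x$ by truncation. Put $U_0=x'^\top\theta'+\omega'G-\kappa'W'$ and $W''=\varphi_\varepsilon(U_0)$. Then $|W''-W'|\le\iota$ and $U_0+b-\varepsilon W''\in\partial\mathcal C(W'')$. Moreover,

$$
\|(x-x')^\top\theta'\|_{L^2}+\|\mathbb E[(x-x')W']\|\le C_\varepsilon\iota .
$$

By Proposition B.2(a), the pair $(\tau',W'')$ satisfies the relations in Lemma A.3 with remainders at most $C_\varepsilon\iota+o(1)$. Choose $\iota=\iota(\varepsilon)$ small enough for that lemma to apply. For large $n$,

$$
|\tau-\tau'|+\|W-W'\|_{L^2}\le C\sqrt\varepsilon .
$$

Consequently $(a',s',\varrho'^2)$ differs negligibly from $(a,s,\varrho^2)$. By Proposition B.2(b), $\bar w'-1$ is negligible and $\|w'\|_n\le C+o_{\mathbb P}(1)$, with $C$ independent of $\varepsilon$.

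**Step 2: Comparison of the weights.** Put $w_i''=\varphi_\varepsilon(x_i'^\top\widehat\theta')$ and $\Psi(w)=\Phi_\alpha(w)-b\bar w$. In the inner product associated with $\|\cdot\|_n$, a subgradient of $\Psi$ at $w''$ is

$$
\mathfrak r=X'\widehat\theta'-\varepsilon w''-X(\bar x_{\rm P}-X^\top w''/n)/\alpha .
$$

Because $\alpha\widehat\theta'=\bar x_{\rm P}'-X'^\top w'/n$, (9) shows that $\|\mathfrak r\|_n$ is negligible. Lemma A.4 and the subgradient inequality at the midpoint give

$$
\Psi(\widehat w_\alpha)\ge\Psi(w'')+c\|\widehat w_\alpha-w''\|_n^2-\|\mathfrak r\|_n\|\widehat w_\alpha-w''\|_n .
$$

For a suitable sign and some $0\le t\le|\bar w''-1|/c_0$, the convex combination $(1-t)w''+t(1\pm c_0)\mathbf 1$ is feasible for (1). Hence

$$
\Psi(\widehat w_\alpha)\le\Psi(w'')+t\{\Psi((1\pm c_0)\mathbf 1)-\Psi(w'')\}.
$$

The expression in braces is bounded above in probability, since $\mathcal C$ lies above a supporting line at $1$. It follows that $\|\widehat w_\alpha-w'\|_n$ is negligible. So is $\|\Delta_{\rm P}-\alpha\widehat\theta'\|$, where $\Delta_{\rm P}$ is evaluated at $\widehat\gamma_\alpha$.

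**Step 3: The risk path.** Define $e=n^{-1/2}\{\widehat w_\alpha-X(a\Delta_{\rm P}+s)\}$, so that (11) holds exactly. By Steps 1 and 2, $\|e-e'\|$ is negligible. By Proposition B.2(c), $\{e'\}$ is generic for the truncated design and $\|C_0e'\|^2=\varrho'^2+o_{\mathbb P}(1)$.

The resolvents are Lipschitz in the design, and $e$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $\{e\}$ is generic and $\|C_0e\|^2=\varrho^2+o_{\mathbb P}(1)$. Lemma A.1 proves the result along the sequence $\alpha$.

**Step 4: Uniformity in $\alpha$.** Compare $\widehat w_\alpha$ with $\mathbf 1$. Jensen's inequality gives $\|\Delta_{\rm P}\|\le\|\bar x_{\rm P}-\bar x\|$, and Lemma A.4 gives $\sup_\alpha\|\widehat w_\alpha\|_n=O_{\mathbb P}(1)$.

Applying Lemma A.4 at two penalties and adding gives $\|\widehat w_\alpha-\widehat w_{\tilde\alpha}\|_n^2\le O_{\mathbb P}(1)|\alpha-\tilde\alpha|$, uniformly. Thus $nQ_n$ is stochastically equicontinuous in $\alpha$, uniformly in $\lambda$. Step 3 holds along every deterministic sequence, so $n\mathsf Q_n$ is asymptotically equicontinuous as well. A finite grid in $\mathcal A$ completes the proof. ∎

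### A.6 Proofs of Proposition 2 and the corollaries

*Proof of Proposition 2.* Truncate the design, and choose a uniformly bounded $q'$ with $\|q(x)-q'(x)\|_{L^2}\le\iota$. Put $s'=\Sigma^{-1}\mathbb E[x'q'(x)]$ and $\rho_i=q'(x_i)-x_i'^\top s'$.

Each $\rho_i$ depends only on row $i$, and $\mathbb E[x_i'\rho_i]=0$. Lemma B.1 therefore applies with $\xi^{(i)}=\xi-\rho_ix_i'/n$. Thus $e'=\rho/\sqrt n$ is generic for the truncated design, and $\|C_0e'\|^2=\operatorname{Var}\rho_1+o_{\mathbb P}(1)$.

Let $e=n^{-1/2}(n\widehat\gamma-Xs)$. Since $n^{-1}\sum_iq(x_i)\to1$ in probability, $\|e-e'\|$ is negligible as $\iota\downarrow0$. Also $|\operatorname{Var}\rho_1-\varrho^2|\le C\iota$. Lemma A.1 with $a=0$ finishes the proof. ∎

*Proof of Corollary 1.* For (a), take $\gamma^\circ=0$ and choose $m_n=o(n)$ with $\|\widehat\gamma\|_1^2/m_n=O_{\mathbb P}(n^{-\eta})$. Then $T(\widehat\gamma)=O_{\mathbb P}(n^{-\eta})$, and Theorem 1 applies.

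For the counterexamples, (3) and (8) give

$$
\mathsf R_n(\infty;0,s,\varrho^2)-\mathsf R_n(\infty;0,0,\varrho^2+s^\top\Sigma s)=\frac{r^2}p\big(\|\Sigma s\|^2-2\nu^\top\Sigma s\big). \tag{18}
$$

They also give $n\mathsf V_n(\infty;0,s,\varrho^2)/\sigma_0^2=1+\varrho^2+s^\top\Sigma s$. So for weights described by $(0,s,\varrho^2)$, the quantity $\varrho^2+s^\top\Sigma s$ approximates $n\|C_0\gamma\|^2$, and (18) is the leading error of $\mathsf R_n^\circ$.

For (b), take $\gamma=(\mathbf 1+C_0Xs)/n$ with $\|s\|^2=n^{1-\eta}$ and $\nu^\top\Sigma s\le0$. Then $\|\gamma\|_1=O_{\mathbb P}(n^{(1-\eta)/2})$ and $\|C_0\gamma\|^2=O_{\mathbb P}(n^{-\eta})$. Lemma A.1 applies with $e=0$, and (18) is at least $cn^{-\eta}$.

For (c), note that $h\ge c$ on the supports in (2). Hence $\mathsf R_n^\circ\asymp\|\gamma\|^2+\|\nu\|^2/n$ uniformly. If $\|\nu\|\to\infty$, apply Theorem 1 with $\gamma^\circ=0$ and $m_n=\lceil n/\|\nu\|^2\rceil$.

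Otherwise, pass to a subsequence on which $\|\nu\|$ is bounded. Let $z$ be the first coordinate of $\Sigma^{-1/2}x$, and apply Proposition 2 to

$$
q=1\pm\tfrac14(\operatorname{sgn}z-\mathbb E\operatorname{sgn}z).
$$

The fourth-moment bound gives $\mathbb E|z|\ge c$, so $\|\Sigma s\|\ge c$. Choose the sign so that $\nu^\top\Sigma s\le0$. Then (18) is at least $c/n$, while $\mathsf R_n^\circ=O(1/n)$.

By equicontinuity of the scaled equivalents in $1/\lambda$, both counterexamples persist at large finite $\lambda$. ∎

*Proof of Corollary 2.* Gaussian integration by parts gives $\mathbb E[xW]=\tau\Sigma\theta$, so $s=0$. Also $\tau>0$, because $f_\kappa$ is nondecreasing and nonconstant. The ridge base weights with penalty $1/a$ satisfy (11) with $e=0$ and $s=0$. Subtracting the conclusions of Theorem 2 and Lemma A.1 gives the two expansions. Both integrals are at least $c$, because $g\ge c$ on the support of $F$ and $\int t\,dF\ge c$.

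Write $W=f_\kappa(b+\varsigma G_0)$, where $\varsigma G_0=x^\top\theta+\omega G$ and $G_0$ is standard normal. The variance in (7) is the residual variance of $W$ after linear regression on $(1,G_0)$. It is continuous in $(\kappa,b,\varsigma)$, which by Proposition 1 lies in a compact subset of $(0,\infty)\times\mathbb R\times(0,\infty)$. It vanishes only if $f_\kappa$ is affine, that is, only if $\mathcal C$ is quadratic on $\mathbb R$. ∎

## B Leave-One-Out and Concentration Tools

In this appendix, Assumption 1 holds with uniformly bounded entries.

Write $Y\prec b_n$, or $Y=O_\prec(b_n)$, if $\|Y\|_{L^q}\le C_{q,\delta}n^\delta b_n$ for all $q\ge1$ and $\delta>0$, uniformly over any indices. For vectors this refers to the Euclidean norm. Such bounds are preserved by products, conditional expectations, and maxima over polynomially many indices.

Let $\mathbb E_i$ integrate over row $i$, whose covariance is $\Sigma_{(i)}$. Standard sub-Gaussian estimates give $\|B_0\|\prec1$. If $y$ and $A$ do not depend on row $i$ and $\|y\|,\|A\|\prec1$, they also give

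$$
x_i^\top y\prec1,\qquad x_i^\top Ax_i-\operatorname{tr}(\Sigma_{(i)}A)\prec\sqrt n .
$$

Call $Y$ *stable* if, for every row $i$, it is within $O_\prec(1/n)$ of a variable that does not depend on row $i$. The increments of its Doob martingale are then $O_\prec(1/n)$, so Burkholder's inequality gives $Y-\mathbb EY\prec n^{-1/2}$. If the property holds only for control rows, call $Y$ *source-stable*. In that case $Y-\mathbb E(Y\mid X_1)\prec n^{-1/2}$.

Let $S^{(i)}$, $M^{(i)}$ and $\pi^{(i)}$ denote $S$, $M_0$ and $\pi$ with row $i$ deleted.

### B.1 A criterion for genericity

**Lemma B.1.** *Let $e=\rho/\sqrt n$ with $\rho_i\prec1$, and put $\xi=B_0^\top e$. Suppose $\|e\|^2$ and $u^\top e$ are source-stable. Suppose that for each $i\le n$ there is $\xi^{(i)}$, not depending on row $i$, such that:*

(i) *$\xi-\xi^{(i)}\prec n^{-1/2}$, and $y^\top(\xi-\xi^{(i)})\prec1/n$ for every $y\prec1$ not depending on row $i$;*

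(ii) *$\mathbb E_i[x_i\rho_i]\prec n^{-1/4}$;*

(iii) *$x_i^\top M^{(i)}(\xi-\xi^{(i)})=\rho_i\pi+O_\prec(n^{-1/4})$ for each fixed $\lambda$.*

*Then $\{e\}$ is generic.*

*Proof.* Let $y$ be an $X_1$-measurable unit vector. Put

$$
Y_1=\xi^\top M_0y,\qquad Y_2=\xi^\top M_0\xi-\frac{\pi}{1+\pi}\|e\|^2 .
$$

We have $|\pi-\pi^{(i)}|\le C/n$, and $x_i^\top M^{(i)}\xi\prec1$ by (i). The Sherman–Morrison formula and (i) then show that $Y_1$ and $Y_2$ are source-stable.

Expand one factor $\xi=n^{-1}\sum_i\rho_ix_i$ and use $M_0x_i=M^{(i)}x_i/(1+x_i^\top M^{(i)}x_i/n)$. With (iii), this gives

$$
Y_1=\frac1n\sum_i\frac{\rho_ix_i^\top M^{(i)}y}{1+\pi^{(i)}}+O_\prec(n^{-1/2}),\qquad
Y_2=\frac1n\sum_i\frac{\rho_ix_i^\top M^{(i)}\xi^{(i)}}{1+\pi^{(i)}}+O_\prec(n^{-1/4}).
$$

By (ii), both conditional means given $X_1$ are $O_\prec(n^{-1/4})$. Hence $Y_1,Y_2\prec n^{-1/4}$.

Now $\xi^\top M_0\xi=\|e\|^2-\lambda e^\top R_0e$ and $1/(1+\pi)=\lambda v+o_{\mathbb P}(1)$. Provided $\|e\|=O_{\mathbb P}(1)$, which is part of the definition of genericity and holds in both applications, it follows that $e^\top(R_0-vI)e=o_{\mathbb P}(1)$.

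The hypotheses also hold for $\rho+\mathbf 1$, with $\xi^{(i)}+\bar x-x_i/n$ in place of $\xi^{(i)}$. Polarisation and (10) then control $e^\top(R_0-vI)u$. ∎

### B.2 Smooth balancing equations

Let $\|\nu\|=O(1)$ and $\alpha\in\mathcal A$. Let $\varphi$ be nondecreasing, with $|\varphi(0)|+\|\varphi'\|_\infty\le K$ and with derivatives of orders two to four bounded uniformly in $n$. Define $\widehat\theta$ and $w$ by

$$
\alpha\widehat\theta=\bar x_{\rm P}-X^\top w/n,\qquad w_i=\varphi(x_i^\top\widehat\theta). \tag{19}
$$

This is the stationarity condition of an $\alpha$-strongly convex function, so the solution is unique.

**Proposition B.2.** *There are deterministic $\theta\in\mathbb R^p$ and $\omega,\kappa,\tau\ge0$ with $\kappa\tau<1$ for which the following holds. Define $W$ by $W=\varphi(x^\top\theta+\omega G-\kappa W)$, and define $(a,s,\varrho^2)$ by (7). Then:*

(a) *$\mathbb E[GW]=\tau\omega$, and*

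$$
\|\alpha\theta-\nu+\mathbb E[xW]\|+|\kappa-\kappa(\tau)|+|\omega-\omega(\tau,\|W\|_{L^2})|\to0;
$$

(b) *$\bar w=\mathbb EW+o_{\mathbb P}(1)$ and $\|w\|_n^2=\mathbb EW^2+o_{\mathbb P}(1)$;*

(c) *for $e=n^{-1/2}\{w-X(a\alpha\widehat\theta+s)\}$, the set $\{e\}$ is generic and $\|C_0e\|^2=\varrho^2+o_{\mathbb P}(1)$.*

*Moreover, $\|\theta\|$, $\omega$, $\kappa$, $\tau$, $\|W\|_{L^2}$ and $(1-\kappa\tau)^{-1}$ are bounded by a constant that may depend on $K$. It does not depend on the higher derivatives of $\varphi$ or on the bound for the entries.*

*Proof.* Treat the centred observations in $\bar x_{\rm P}$ as additional rows $x_i$, $n<i\le n+n_{\rm P}$, with constant links $\varphi_i\equiv-n/n_{\rm P}$. Set $\varphi_i=\varphi$ for $i\le n$, and $w_i=\varphi_i(x_i^\top\widehat\theta)$ for all $i$. Then (19) becomes

$$
\alpha\widehat\theta+\frac1n\sum_iw_ix_i=\nu . \tag{20}
$$

Put $D_j=\varphi_j'(x_j^\top\widehat\theta)$ and $H=\alpha I+n^{-1}\sum_jD_jx_jx_j^\top$. Let $\theta^{(i)}$, $D^{(i)}$ and $H^{(i)}$ be the corresponding objects when term $i$ is deleted from (20). Write $\delta_i=\widehat\theta-\theta^{(i)}$ and $y_i=x_i^\top\theta^{(i)}$.

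**Step 1: Deleting one row.** Strong convexity gives $\|\widehat\theta\|\le\|\bar x_{\rm P}-\varphi(0)\bar x\|/\alpha\prec1$, and similarly $\theta^{(i)}\prec1$. Hence $y_i\prec1$.

Subtracting the two equations gives $\bar H\delta_i=-w_ix_i/n$. Here $\bar H=\alpha I+n^{-1}\sum_{j\ne i}\bar D_jx_jx_j^\top$, and $\bar D_j\ge0$ is a divided difference of $\varphi_j$. Thus

$$
w_i=\varphi_i\big(y_i-w_i\,x_i^\top\bar H^{-1}x_i/n\big).
$$

Monotonicity implies $|w_i|\le|\varphi_i(y_i)|\prec1$. It follows that $\delta_i\prec n^{-1/2}$ and $X\delta_i\prec1$.

Since $\varphi''$ is bounded, the vectors $\bar D-D^{(i)}$ and $D-D^{(i)}$, indexed by $j\ne i$, have Euclidean norm $O_\prec(1)$. In particular $\|H-H^{(i)}\|_F\prec1$, so $H^{-1}$ and $(H^{(i)})^{-1}$ may be exchanged in normalised traces at cost $O_\prec(n^{-1/2})$. Also $\max_{j\ne i}|x_j^\top(H^{(i)})^{-1}x_i|\prec\sqrt n$ by independence. Therefore

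$$
\|(\bar H-H^{(i)})(H^{(i)})^{-1}x_i\|\le\frac{\|X\|}n\,\|\bar D-D^{(i)}\|\,\max_{j\ne i}|x_j^\top(H^{(i)})^{-1}x_i|\prec1 .
$$

The same estimate holds with $H-D_ix_ix_i^\top/n$ in place of $\bar H$. We conclude that

$$
\delta_i=-\frac{w_i}n(H^{(i)})^{-1}x_i+O_\prec(n^{-1}),\qquad
H^{-1}x_i=\frac{(H^{(i)})^{-1}x_i}{1+D_i\widehat\kappa}+O_\prec(1), \tag{21}
$$

where $\widehat\kappa=\operatorname{tr}(\Sigma H^{-1})/n$. For $y$ and $A$ of norm $O_\prec(1)$ that do not depend on row $i$, this yields

$$
y^\top\delta_i\prec n^{-1},\qquad x_i^\top A\delta_i=-\frac{w_i}n\operatorname{tr}(\Sigma_{(i)}AH^{-1})+O_\prec(n^{-1/2}). \tag{22}
$$

**Step 2: Stable statistics.** Put $\theta=\mathbb E\widehat\theta$ and $\widetilde\theta=\widehat\theta-\theta$. By (22), $\widetilde\theta^\top\Sigma\widetilde\theta$ is stable, as is $y^\top\widetilde\theta$ for bounded deterministic $y$.

Let $\psi$ and its first two derivatives have polynomial growth. Let $l_j\prec1$ be coefficients that do not depend on row $i$. Taylor expansion and (22) give

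$$
\sum_{j\le n,\,j\ne i}l_j\{\psi(x_j^\top\widehat\theta)-\psi(x_j^\top\theta^{(i)})\}
=\Big(\sum_{j\le n,\,j\ne i}l_j\psi'(x_j^\top\theta^{(i)})x_j\Big)^{\!\top}\delta_i+O_\prec(1)\prec1, \tag{23}
$$

because the vector in parentheses is $O_\prec(n)$. Hence the averages of $\psi(x_j^\top\widehat\theta)$ and of $(x_j^\top y)\psi(x_j^\top\widehat\theta)$ over $j\le n$ are stable, for bounded deterministic $y$.

The trace $\widehat\kappa$ is stable as well. Expand $H^{-1}$ around $(H^{(i)})^{-1}$. The second-order remainder contributes at most $C\|H-H^{(i)}\|_F^2\prec1$ to $n\widehat\kappa$, and row $i$ contributes $O(1)$. The remaining term has the form (23), with $\psi=\varphi'$ and $l_j=-x_j^\top(H^{(i)})^{-1}\Sigma(H^{(i)})^{-1}x_j/n$.

Define $\kappa=\mathbb E\widehat\kappa$, $\omega^2=\mathbb E\widetilde\theta^\top\Sigma\widetilde\theta$ and $Y=x^\top\theta+\omega G$. Let $f$ solve $f(y)=\varphi(y-\kappa f(y))$, and put $\tau=\mathbb Ef'(Y)$. Then $W=f(Y)$ and $\mathbb E[GW]=\tau\omega$. The stated bounds follow from $\mathbb E\|\widehat\theta\|^2\le C(1+K^2)$, $\kappa\le C$, $|f|\le|\varphi|$ and $0\le f'\le K/(1+\kappa K)$.

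For $i\le n$, (22) gives $x_i^\top\widehat\theta+\kappa w_i=y_i+O_\prec(n^{-1/2})$. Therefore

$$
w_i=f(y_i)+O_\prec(n^{-1/2}),\qquad \frac{D_i}{1+\kappa D_i}=f'(y_i)+O_\prec(n^{-1/2}). \tag{24}
$$

**Step 3: The law of the deleted index.** Let $\chi$ and its first three derivatives have polynomial growth. We claim that for $i\le n$,

$$
\begin{aligned}
\mathbb E_i\chi(y_i)&=\mathbb E\chi(Y)+O_\prec(n^{-1/4}),\\
\mathbb E_i[x_i\chi(y_i)]&=\mathbb E[x\chi(Y)]+\mathbb E\chi'(Y)\,\Sigma(\theta^{(i)}-\theta)+O_\prec(n^{-1/4}).
\end{aligned} \tag{25}
$$

Write $z=\Sigma^{-1/2}x_i$, $t=\Sigma^{1/2}\theta$ and $\tilde t=\Sigma^{1/2}(\theta^{(i)}-\theta)$, so that $y_i=z^\top(t+\tilde t)$. The deterministic set $J=\{j:|t_j|>n^{-1/4}\}$ has $O(n^{1/2})$ elements. By Step 2, the quantities $\|\tilde t\|_\infty$, $t_{J^c}^\top\tilde t_{J^c}$ and $\|\tilde t\|^2-\omega^2$ are all $O_\prec(n^{-1/2})$. Thus $\tilde t_J\prec n^{-1/4}$, and we may replace $t+\tilde t$ by $t^\circ=t+\tilde t_{J^c}$.

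For $|\beta_0|+\|\beta\|\le1$, consider $\mathbb E_i[(\beta_0+\beta^\top z)\chi(z^\top t^\circ)]$. Replace the coordinates $z_j$, $j\notin J$, one at a time by standard normals. By third-order Taylor expansion, the total change is at most

$$
O_\prec(1)\sum_{j\notin J}\big(|t_j^\circ|^3+|\beta_j||t_j^\circ|^2\big)\prec n^{-1/4},
$$

uniformly in $(\beta_0,\beta)$. Make the same replacement in $\mathbb E[(\beta_0+\beta^\top z)\chi(z^\top t+\omega G)]$.

Both indices are now $z_J^\top t_J$ plus an independent centred normal variable. The two variances, $\|t^\circ_{J^c}\|^2$ and $\|t_{J^c}\|^2+\omega^2$, differ by $O_\prec(n^{-1/2})$. So the contributions of $\beta_0+\beta_J^\top z_J$ agree up to $O_\prec(n^{-1/4})$.

By Gaussian integration by parts, the contributions of $\beta_{J^c}$ are $\beta_{J^c}^\top t^\circ_{J^c}\,\mathbb E\chi'(Y)$ and $\beta_{J^c}^\top t_{J^c}\,\mathbb E\chi'(Y)$, up to the same error. Their difference is $\beta^\top\tilde t\,\mathbb E\chi'(Y)+O_\prec(n^{-1/4})$. This proves (25).

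Stability, (24) and (25) give part (b). They also give

$$
\widehat\tau:=\frac1n\sum_{j\le n}\frac{D_j}{1+\kappa D_j}=\tau+O_\prec(n^{-1/4}). \tag{26}
$$

**Step 4: The fixed-point equations.** Take expectations in (20). The additional rows have constant weights and mean zero. Hence (24) and (25) give $\alpha\theta=\nu-\mathbb E[xW]+o(1)$.

For a bounded deterministic matrix $A$, expand $\operatorname{tr}A=\operatorname{tr}(AH^{-1}H)$ and use (21) and (26):

$$
\frac{\operatorname{tr}A}n=\frac\alpha n\operatorname{tr}(AH^{-1})+\frac1{n^2}\sum_{j\le n}D_jx_j^\top AH^{-1}x_j
=\frac1n\operatorname{tr}\{(\alpha I+\tau\Sigma)AH^{-1}\}+O_\prec(n^{-1/4}).
$$

Replacing $A$ by $A_\tau A$ gives $\operatorname{tr}\{A(H^{-1}-A_\tau)\}/n\prec n^{-1/4}$. In particular, $\kappa=\kappa(\tau)+o(1)$.

Now take $A=\Sigma A_\tau$. Pair (20) with $A\widetilde\theta$ and take expectations:

$$
\alpha\,\mathbb E\widetilde\theta^\top A\widetilde\theta=-\frac1n\sum_i\mathbb E\big[w_ix_i^\top A(\theta^{(i)}-\theta)\big]-\frac1n\sum_i\mathbb E\big[w_ix_i^\top A\delta_i\big].
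$$

The additional rows contribute zero to the first term on the right. By (24) and (25), that term is $-\tau\,\mathbb E\widetilde\theta^\top\Sigma A\widetilde\theta+o(1)$. By (22), the second term is

$$
\mathbb EW^2\,\frac{\operatorname{tr}(\Sigma AA_\tau)}n+\frac{\operatorname{tr}(\Sigma_1AA_\tau)}{n_{\rm P}}+o(1).
$$

Since $(\alpha I+\tau\Sigma)A=\Sigma$, we obtain $\omega^2=\omega(\tau,\|W\|_{L^2})^2+o(1)$. This proves (a).

**Step 5: The residual is generic.** Put $a_1=a\alpha=\tau/(1-\kappa\tau)$ and $\rho_i=w_i-x_i^\top(a_1\widehat\theta+s)$, so that $e=\rho/\sqrt n$ and $\rho_i\prec1$. Let $\chi(y)=\{f(y)-\tau y\}/(1-\kappa\tau)$. By Step 2 and the definitions,

$$
\rho_i=\chi(y_i)-x_i^\top s+O_\prec(n^{-1/2}),\qquad \mathbb E\chi'(Y)=0,\qquad \mathbb E[x\chi(Y)]=\Sigma s .
$$

Condition (ii) of Lemma B.1 now follows from (25).

By Step 2, $u^\top e$ and $\|e\|^2$ are stable. By (25), their means are $\mathbb E\chi(Y)+o(1)$ and $\mathbb E\chi(Y)^2-s^\top\Sigma s+o(1)$. Hence $\|e\|=O_{\mathbb P}(1)$ and

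$$
\|C_0e\|^2=\operatorname{Var}\{\chi(Y)-x^\top s\}+o_{\mathbb P}(1)=\varrho^2+o_{\mathbb P}(1).
$$

By (19), $\xi=B_0^\top e=\bar x_{\rm P}-\alpha\widehat\theta-S(a_1\widehat\theta+s)$. Define $\xi^{(i)}$ by the same expression with $\theta^{(i)}$ and $S^{(i)}$. Then, exactly,

$$
\xi-\xi^{(i)}=-(\alpha I+a_1S^{(i)})\delta_i+(\rho_i-w_i)x_i/n .
$$

With Step 1, this gives condition (i). By (22), it also gives

$$
x_i^\top M^{(i)}(\xi-\xi^{(i)})=\rho_i\pi+w_i\,\Xi+O_\prec(n^{-1/2}),\qquad
\Xi=\frac1n\operatorname{tr}\{\Sigma M_0(\alpha I+a_1S-H)H^{-1}\}.
$$

It remains to bound $\Xi$. Apply (21) to $H^{-1}x_j$ and Sherman–Morrison to $M_0x_j$:

$$
\Xi=\frac1{n^2}\sum_{j\le n}(a_1-D_j)\,x_j^\top H^{-1}\Sigma M_0x_j
=\frac{\operatorname{tr}(\Sigma H^{-1}\Sigma M_0)}{n(1+\pi)}\cdot\frac1n\sum_{j\le n}\frac{a_1-D_j}{1+\kappa D_j}+O_\prec(n^{-1/2}).
$$

The last average equals $a_1(1-\kappa\widehat\tau)-\widehat\tau$. By (26) and the choice of $a_1$, it is $O_\prec(n^{-1/4})$. Condition (iii) therefore holds for every $\lambda$, and Lemma B.1 proves (c). ∎
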